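# An Edgeworth expansion with a Gaussian term for m out of n bootstrapped quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a density is bounded, and is positive and Hölder of order $\beta$ near a quantile. We prove that for every $m\le n$, on a suitable probability space, the m out of n bootstrap distribution function of the normalized sample quantile is the sum of its Edgeworth expansion, an explicit Gaussian process, and a uniform remainder of order $m^{-\beta/2}+\sqrt m\,(\log n)/n$. For $\beta\ge1$ this order is sharp over Hölder classes. For $\beta>1/2$ and $m\to\infty$, the bootstrap is an asymptotically minimax estimator of the law at sample size $m$, constant included, if and only if $m=o(n^{2/(2\beta+1)})$.

Keywords: m out of n bootstrap, median, quantile, Edgeworth expansion, strong approximation, minimax risk.

## 1 Introduction

The bootstrap estimates the law of a sample median consistently but slowly, with an error of order about $n^{-1/4}$ (Singh 1981). One alternative is the m-bootstrap, which draws $m$ of the $n$ observations with replacement (Bickel, Götze & van Zwet 1997). For a density with two bounded derivatives, Sakov & Bickel (1998) obtained a one-term Edgeworth expansion of the m-bootstrapped median with remainder $O_p(1/m+\sqrt{m/n})$. In a comment they retain two data-dependent terms and reduce the remainder to $O_p(1/m+m^{1/4}\sqrt{(\log m)/n})$. Up to a logarithm, this is $n^{-2/5}$ at best.

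The bootstrap does have a random error of order $m^{1/4}n^{-1/2}$. Falk & Reiss (1989) found the weak limit of the error process for $m=n$, and Janssen, Swanepoel & Veraverbeke (2002) proved weak convergence for other resample sizes, allowing censoring. Arcones (2003) studied the Kolmogorov distance for arbitrary $m$ and showed that $m$ of order $n^{2/3}$ is best for approximating the law at sample size $n$. Banerjee & Chakrabarty (2025) consider a Studentized version, to which we return in Section 2. These results describe the random error to first order.

Here the random error becomes a term of the expansion. We keep every Edgeworth term that the smoothness allows and add one Gaussian process. Under the assumptions of Sakov and Bickel the remainder is then
$$O_p\Big(\frac1m+\frac{\sqrt m\,\log n}{n}\Big),$$
uniformly on the line and for any $m\le n$. Its smallest value is $((\log n)/n)^{2/3}$. Neither term can be reduced over the corresponding Hölder class.

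The difficulty lies in centering at the sample quantile. A direct strong approximation evaluates a Brownian bridge at a random point, and replacing that point by a fixed one produces an error of order $n^{-3/4}$, as in Bahadur's representation (Kiefer 1967). We avoid this by coupling the observations on the two sides of the sample quantile separately, and undoing the resulting random time change with a stochastic integral.

We then ask whether another estimator could have a smaller error than the Gaussian term. Beran (1982) proved asymptotic minimaxity of the bootstrap for smooth statistics. For quantiles, Section 3 gives the minimax rate for every Hölder exponent and every $m\le n$. For exponents above $1/2$ it also determines the sizes $m\to\infty$ at which the m-bootstrap attains the minimax constant.

### 1.1 Expansion without resampling

Fix $0<p<1$, and put $\bar p=1-p$ and $\sigma=\sqrt{p\bar p}$. Let $X_1,\dots,X_n$ be iid from $F$, with empirical distribution function $\hat F_n$. Put $\theta=F^{-1}(p)$ and $\hat\theta_n=\hat F_n^{-1}(p)$. Sample quantiles are thus always order statistics. For $p=1/2$ and odd sample sizes they are the usual medians.

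Given $\beta>0$, let $k$ be the largest integer strictly below $\beta$, and let $\gamma=\min(\beta,1)$. For $a,L,\delta>0$, the class $\mathcal F=\mathcal F(\beta,a,L,\delta)$ consists of the distributions with a density $f\le L$ which satisfies, on $[\theta-2\delta,\theta+2\delta]$,
$$f\ge a,\qquad |f^{(j)}|\le L\ \ (j\le k),\qquad |f^{(k)}(y)-f^{(k)}(y')|\le L|y-y'|^{\beta-k}.$$
The assumptions of Sakov and Bickel place $F$ in such a class with $\beta=2$. For lower bounds we require $\mathcal F$ to be *nondegenerate*: it contains some $F_0\in\mathcal F(\beta,a',L',\delta')$ with $a'>a$, $L'<L$ and $\delta'>\delta$.

We write $\|\cdot\|$ for the supremum norm, and $\Phi,\phi$ for the standard normal distribution function and density. Positive constants $c,C$ depend only on $p$, on the class and, in moment bounds, on the order of the moment. The notation $V=O_q(s)$ means that $(\mathrm E|V|^q)^{1/q}\le Cs$ for each $q\ge1$. When they appear together, $t$, $x$ and $z$ are related by
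$$x=t/\sqrt m,\qquad z=tf(\theta)/\sigma .$$

Let $H(x)=F(\theta+x)-p$, so that $a|x|\le|H(x)|\le L|x|$ for $|x|\le2\delta$. Let $B_m(v)$ be the probability that a Binomial$(m,p+v)$ variable is at least $\lceil mp\rceil$. Then
$$G_m(t):=\mathrm P\big(\sqrt m(\hat\theta_m-\theta)\le t\big)=B_m(H(x)).$$
With $\omega=\lceil mp\rceil-mp$, the derivative of $B_m$ on $(-p,\bar p)$ is the shifted beta density
$$b_m(v)=b_m(0)\,e^{-mI(v)}A(v),\tag{1}$$
where
$$I(v)=-p\log(1+v/p)-\bar p\log(1-v/\bar p),\qquad A(v)=(1+v/p)^{\omega-1}(1-v/\bar p)^{-\omega}.$$
By Stirling's series, $\log\{b_m(0)\sigma\sqrt{2\pi/m}\}$ has an expansion in $m^{-1},m^{-2},\dots$, uniform in $\omega$, with coefficients polynomial in $\omega$. Also $I'(v)=v/\{(p+v)(\bar p-v)\}$, and so $I(v)\ge2v^2$. It follows that
$$b_m(v)+m^{-1/2}|b_m'(v)|\le C\sqrt m\,e^{-mv^2}.\tag{2}$$
Here a factor $e^{-m_0I}$ with $m_0$ fixed absorbs the endpoint singularities, and the finitely many $b_m$ with $m<m_0$ are polynomials. Formula (1) also gives
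$$b_m(v)\ge c\sqrt m\quad\text{if } |v|\le L\delta/\sqrt m\ \text{ and }\ -p+a\delta\le v\le\bar p-a\delta.\tag{3}$$
This interval contains $H(x)$ whenever $|t|\le\delta$ and $F\in\mathcal F$.

Expansions of $G_m$ are due to Reiss (1976). We need a version for Hölder classes that covers the density as well.

**Lemma 1:** *There are polynomials $P_1,\dots,P_k$ such that*
$$\Psi_m(t)=\Phi(z)+\phi(z)\sum_{j=1}^k m^{-j/2}P_j(z)$$
*satisfies $\|G_m-\Psi_m\|+\|G_m'-\Psi_m'\|\le Cm^{-\beta/2}$ for all $F\in\mathcal F$ and $m\ge1$. The coefficients of $P_j$ are polynomials in $\omega$, $1/f(\theta)$ and $f(\theta),\dots,f^{(j)}(\theta)$.*

**Proof:** We may take $m$ large. The density is $G_m'(t)=m^{-1/2}b_m(H(x))f(\theta+x)$. Near $x=0$, Taylor's formula gives
$$I(H(x))=\frac{f(\theta)^2x^2}{2\sigma^2}+\sum_{j=1}^k a_jx^{j+2}+O(|x|^{\beta+2}),$$
$$\log\frac{A(H(x))f(\theta+x)}{f(\theta)}=\sum_{j=1}^k a_j'x^j+O(|x|^\beta),$$
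where $a_j,a_j'$ involve derivatives of $f$ up to order $j$ only. Denote the Stirling coefficient of $m^{-j/2}$ by $a_j''$. Then
$$G_m'(t)=\frac{f(\theta)}\sigma\phi(z)\exp\Big\{\sum_{j=1}^k m^{-j/2}(a_j''+a_j't^j-a_jt^{j+2})+O\big(m^{-\beta/2}(1+|t|)^{\beta+2}\big)\Big\}.$$
For $|t|\le m^{\gamma/6}$ the exponent is bounded. Expanding the exponential produces polynomials $Q_j$ with
$$G_m'(t)=\frac{f(\theta)}\sigma\phi(z)\Big\{1+\sum_{j=1}^k m^{-j/2}Q_j(z)\Big\}+O(m^{-\beta/2}e^{-ct^2}).\tag{4}$$
On $|t|>m^{\gamma/6}$, both $G_m'$ and the main term of (4) have supremum and integral smaller than every power of $1/m$. For $G_m'$ this follows from (2).

The calculation remains valid for large real $m$ with $\omega$ held fixed, since (1) still defines a beta density. Integrating (4) and letting $m\to\infty$ therefore shows, successively in $j$, that $\int\phi Q_j=0$. Thus the Hermite expansion of $Q_j$ has no constant term, and $\phi Q_j=(\phi P_j)'$ for a polynomial $P_j$. Integrating (4) up to $t$ finishes the proof. ∎

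For the median with $m$ odd, $\omega=1/2$ and $P_1(z)=f'(\theta)z^2/\{4f(\theta)^2\}$. This is the term found by Sakov and Bickel.

## 2 Bootstrapping a quantile

Let $\hat\theta_m^*$ be the $p$-quantile of $m$ independent draws from $\hat F_n$, and put $\hat H(x)=\hat F_n(\hat\theta_n+x)-p$. The binomial identity on which Sakov and Bickel base their proof reads
$$G_m^*(t):=\mathrm P^*\big(\sqrt m(\hat\theta^*_m-\hat\theta_n)\le t\big)=B_m(\hat H(x)).$$
For a Brownian bridge $\mathbb B$ define
$$Y(x)=\mathbb B(F(\theta+x))-\frac{f(\theta+x)}{f(\theta)}\,\mathbb B(p),\qquad 
\Gamma_m(t)=\frac{b_m(H(x))}{\sqrt n}\,Y(x)\,1(|x|\le\delta).$$
The process $Y$ has the form familiar from empirical processes with an estimated parameter (Durbin 1973). The process $\Gamma_m$ is centered and Gaussian.

**Theorem 1:** *(a) Let $F\in\mathcal F$ and $n\ge2$. The sample and a Brownian bridge $\mathbb B$ can be constructed on one probability space so that, for every $1\le m\le n$,*
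$$G_m^*(t)=\Phi(z)+\phi(z)\sum_{j=1}^k m^{-j/2}P_j(z)+\Gamma_m(t)+R_m(t),\tag{5}$$
*where*
$$\|R_m\|=O_q\Big(m^{-\beta/2}+\frac{\sqrt m\,\log n}{n}\Big).$$

*(b) Let $\beta\ge1$ and let $\mathcal F$ be nondegenerate. For all large $n$ and all $m\le n$ there is an $F\in\mathcal F$ such that, under every joint construction of the sample and the bridge,*
$$\mathrm E\|R_m\|\ge c\Big(m^{-\beta/2}+\frac{\sqrt m\,\log n}{n}\Big).$$

The main step is a strong approximation of $\Delta=\hat H-H$. Put
$$\rho_n=\frac{\log n}{n}+n^{-(1+\gamma)/2}.$$

**Lemma 2:** *For $F\in\mathcal F$ and $n\ge2$ there is a construction with*
$$\sup_{|x|\le\delta}|\Delta(x)-n^{-1/2}Y(x)|=O_q(\rho_n).$$

**Proof:** We use two known couplings. The uniform empirical process of a sample of size $N$ can be constructed together with a Brownian bridge so that their supremum distance exceeds $N^{-1/2}(C\log N+y)$ with probability at most $Ce^{-cy}$, for $0\le y\le\sqrt N$ (Komlós, Major & Tusnády 1975). The same holds for the uniform quantile process (Csörgő & Révész 1978). In both cases the distance is $O_q(N^{-1/2}\log N)$.

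We may assume that $\theta=0$ and that $n$ is large. Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform, and let $p+\eta$ be the $\lceil np\rceil$-th smallest $U_i$. Map the $n_+=n-\lceil np\rceil$ larger $U_i$ and the $n_-=\lceil np\rceil-1$ smaller ones affinely to $(0,1)$, in each case sending $p+\eta$ to $0$. This gives two uniform samples, independent of each other and of $\eta$. Call their empirical distribution functions $\mathbb U_\pm$.

The sample can therefore be built from three independent pairs $(\eta,\xi)$, $(\mathbb U_+,\mathbb B_+)$ and $(\mathbb U_-,\mathbb B_-)$. Here $\xi\sim N(0,\sigma^2)$, the $\mathbb B_\pm$ are Brownian bridges, and
$$\eta+\frac{\xi}{\sqrt n}=O_q\Big(\frac{\log n}n\Big),\qquad
\sup_s\Big|\mathbb U_\pm(s)-s-\frac{\mathbb B_\pm(s)}{\sqrt{n_\pm}}\Big|=O_q\Big(\frac{\log n}n\Big).\tag{6}$$
After adjoining independent normal variables, write $\mathbb B_\pm(s)=W_\pm(s)-sW_\pm(1)$ with Brownian motions $W_\pm$.

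Let $\mathcal A=\{|\eta|\le c_0\}$ for a small $c_0\le a\delta$. By Hoeffding's inequality, $\eta=O_q(n^{-1/2})$ and $\mathrm P(\mathcal A^c)\le2e^{-cn}$. By Cauchy–Schwarz, $\mathcal A^c$ contributes negligibly to the required moments. On $\mathcal A$ the sample quantile $d=\hat\theta_n$ satisfies $H(d)=\eta$ and $|d|\le|\eta|/a\le\delta$.

Consider $0\le x\le\delta$ on $\mathcal A$, and put $s_x=\{H(d+x)-\eta\}/(\bar p-\eta)$. Uniformly in $x$,
$$\hat H(x)=\frac{n_+}{n}\mathbb U_+(s_x)+O\Big(\frac1n\Big)=\bar p\,s_x+\sqrt{\frac{\bar p}{n}}\;\mathbb B_+(s_x)+O_q\Big(\frac{\log n}n\Big).\tag{7}$$
We have $H(d+x)=H(x)+df(x)+O(|d|^{1+\gamma})$, and in particular $\eta=df(0)+O(|d|^{1+\gamma})$. Hence
$$\bar p\,s_x=H(x)+\eta\Big\{\frac{f(x)}{f(0)}-1+\frac{H(x)}{\bar p}\Big\}+O(|\eta|^{1+\gamma}).\tag{8}$$

Next we remove the randomness from the argument of $\mathbb B_+$. On $\mathcal A$ define $\tau:[0,1]\to[0,1]$ by $\tau(H(x)/\bar p)=s_x$ for $0\le x\le\delta$, and continue it linearly to $\tau(1)=1$. On the first piece,
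$$\tau'\Big(\frac{H(x)}{\bar p}\Big)=\frac{f(d+x)}{f(x)}\cdot\frac{\bar p}{\bar p-\eta}=1+O(|\eta|^\gamma).$$
The linear piece has length at least $a\delta$, so the same estimate holds there. Choose $c_0$ so that $|\tau'-1|\le1/2$. Off $\mathcal A$ let $\tau$ be the identity.

Given $(\eta,\xi)$, the process $W_+\circ\tau$ is a continuous martingale with deterministic quadratic variation $\tau$. Consequently
$$\tilde W_+(s)=\int_0^s\tau'(u)^{-1/2}\,dW_+(\tau(u))$$
is conditionally a standard Brownian motion, and
$$W_+(\tau(s))-\tilde W_+(s)=\int_0^s\big(\sqrt{\tau'(u)}-1\big)\,d\tilde W_+(u).$$
By Doob's inequality, the supremum of this Gaussian martingale has conditional $L^q$ norm at most $C|\eta|^\gamma$. Put $\tilde{\mathbb B}_+(s)=\tilde W_+(s)-s\tilde W_+(1)$. Since $\tau(1)=1$ and $|\tau(s)-s|\le C|\eta|^\gamma$,
$$\sup_s|\mathbb B_+(\tau(s))-\tilde{\mathbb B}_+(s)|=O_q(n^{-\gamma/2}).\tag{9}$$
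Equations (6)–(9) give, uniformly for $0\le x\le\delta$,
$$\Delta(x)=\frac1{\sqrt n}\Big\{\xi\Big(1-\frac{H(x)}{\bar p}\Big)+\sqrt{\bar p}\,\tilde{\mathbb B}_+\Big(\frac{H(x)}{\bar p}\Big)-\xi\frac{f(x)}{f(0)}\Big\}+O_q(\rho_n).$$

For $-\delta\le x\le0$ put $s_x=\{\eta-H(d+x)\}/(p+\eta)$, so that $\hat H(x)=-(n_-/n)\mathbb U_-(s_x)+O(1/n)$. The same steps, with the time change sending $-H(x)/p$ to $s_x$, give a bridge $\tilde{\mathbb B}_-$ such that
$$\Delta(x)=\frac1{\sqrt n}\Big\{\xi\Big(1+\frac{H(x)}{p}\Big)-\sqrt{p}\,\tilde{\mathbb B}_-\Big(-\frac{H(x)}{p}\Big)-\xi\frac{f(x)}{f(0)}\Big\}+O_q(\rho_n).$$

Conditionally on $(\eta,\xi)$ the $\tilde{\mathbb B}_\pm$ are independent standard bridges. Hence $\xi$, $\tilde{\mathbb B}_+$ and $\tilde{\mathbb B}_-$ are independent. Define
$$\mathbb B(p+v)=\begin{cases}\xi(1-v/\bar p)+\sqrt{\bar p}\,\tilde{\mathbb B}_+(v/\bar p),&0\le v\le\bar p,\\ \xi(1+v/p)-\sqrt p\,\tilde{\mathbb B}_-(-v/p),&-p\le v\le0.\end{cases}$$
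This is the usual decomposition of a Brownian bridge at time $p$. So $\mathbb B$ is a Brownian bridge, and both expressions in braces equal $Y(x)$. ∎

**Proof of Theorem 1(a):** Write $\mathbb B(p+v)-\mathbb B(p)=W_0(v)-v\zeta$, where $W_0$ is a two-sided Brownian motion and $\zeta$ is standard normal. With $\xi=\mathbb B(p)$, we have for $|x|,|x'|\le\delta$
$$Y(x)=W_0(H(x))+Z(x),\quad Z(0)=0,\quad |Z(x)-Z(x')|\le C(|\xi|+|\zeta|)|x-x'|^\gamma.\tag{10}$$
Let $r=n^{-1/2}(m^{1/4}+m^{(1-\gamma)/2})$. The variable $\sup_y|W_0(y)|/(1+|y|)$ has moments of all orders, so Brownian scaling gives
$$\sup_{|t|\le\delta\sqrt m}\frac{\sqrt{m/n}\,|Y(x)|}{1+|t|}=O_q(r).\tag{11}$$
By (2) it follows that $\|\Gamma_m\|=O_q(r)$. For $m\le n$ we have $cr^2\le\sqrt m\rho_n\le Cr$. Lemma 2 and (11) thus yield
$$M:=\sup_{|t|\le\delta\sqrt m}\frac{\sqrt m\,|\Delta(x)|}{1+|t|}=O_q(r).$$

We claim that for $|t|\le\delta\sqrt m$,
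$$|B_m(\hat H(x))-B_m(H(x))-b_m(H(x))\Delta(x)|\le CM^2.$$
If $M\le a/2$, every $v$ between $H(x)$ and $\hat H(x)$ satisfies $\sqrt m|v|\ge a(|t|-1)/2$. Taylor's formula and (2) then bound the left side by $Ce^{-ct^2}(1+|t|)^2M^2$. If $M>a/2$, the left side is at most $1+CM\le C'M^2$. This proves the claim. Together with Lemma 2 and (2), it gives
$$\sup_{|t|\le\delta\sqrt m}|G_m^*(t)-G_m(t)-\Gamma_m(t)|=O_q(\sqrt m\,\rho_n).\tag{12}$$

For $|t|>\delta\sqrt m$ we have $|H(x)|\ge a\delta$. Let $D=\|\hat F_n-F\|+1/n$, so that $|F(\hat\theta_n)-p|\le D$. If $D$ is below a small constant, then $|\hat\theta_n-\theta|\le D/a$ and $\|\Delta\|\le(1+L/a)D\le a\delta/2$. In that case (2) gives $|G_m^*(t)-G_m(t)|\le Ce^{-cm}D$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $D=O_q(n^{-1/2})$ and the excluded event has probability at most $Ce^{-cn}$. Hence
$$\|G_m^*-G_m-\Gamma_m\|=O_q\big(\sqrt m\,\rho_n+n^{-1/2}e^{-cm}\big).\tag{13}$$
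Finally, $\sqrt m\,n^{-(1+\gamma)/2}$ equals $\sqrt m/n$ if $\beta\ge1$ and is at most $m^{-\beta/2}$ if $\beta<1$. Part (a) follows from (13) and Lemma 1. ∎

Our lower bounds use the following perturbations of the density $f_0$ of $F_0$, translated so that its $p$-quantile is $0$. Call $\psi$ *admissible* if it is smooth, compactly supported, and has integral zero on each of the half-lines from $0$. Consider
$$f_0+\alpha\,\psi(\cdot/h),\qquad 0<h\le1,\quad|\alpha|\le\kappa h^\beta,\tag{14}$$
with $\psi(\cdot/h)$ supported in $[-\delta,\delta]$. For small $\kappa$, depending on $\psi$, this is a density with $p$-quantile $0$. It belongs to $\mathcal F(\beta,\frac{a+a'}2,\frac{L+L'}2,\delta')\subset\mathcal F$.

**Proof of Theorem 1(b):** Put $S=\sqrt m\,(\log n)/n$. We first show that $\mathrm E\|R_m\|\ge cS$ for every $F\in\mathcal F$. The reason is that $G_m^*$ is nondecreasing, whereas $\Psi_m+\Gamma_m$ is not. As in the classical lower bounds for strong approximation, we look at increments of logarithmic length.

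Fix a small $\kappa_0>0$ and let $\ell=\kappa_0(\log n)/n$. For large $n$, the interval $[0,\delta/\sqrt m]$ contains at least $n^{1/3}$ nonoverlapping intervals of length $\ell$. The increments of $W_0\circ H$ over them are independent centered normals with variance at least $a\ell$. Each is below $-\frac12\sqrt{a\ell\log n}$ with probability at least $n^{-1/4}$. With probability tending to one this happens on some interval $[x_1,x_2]$.

The function $\Psi_m$ is uniformly Lipschitz, and $\gamma=1$. By (2), (3) and (10), the increment of $\Psi_m+\Gamma_m$ from $\sqrt m\,x_1$ to $\sqrt m\,x_2$ is at most
$$-c\sqrt{\frac{m\ell\log n}{n}}+C\sqrt m\,\ell\Big\{1+\frac{|\xi|+|\zeta|}{\sqrt n}+\sqrt{\frac mn}\,|Y(x_1)|\Big\}.$$
By (11) the expression in braces is at most 2 with probability tending to one, uniformly in $m$ and $F$. The increment is then at most $(-c\sqrt{\kappa_0}+2C\kappa_0)S\le-c'S$. Since $G_m^*$ is nondecreasing, this forces $\|R_m\|\ge c'S/2$. Only the law of the bridge was used, so the conclusion holds under every construction.

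Now take (14) with $h=m^{-1/2}$, $\alpha=\kappa h^\beta$, and an admissible $\psi$ supported in $(0,\delta)$ with $\int_0^{\delta/2}\psi=1$. The perturbed and unperturbed densities have the same $\Psi_m$. By (3), their values of $G_m$ at $t=\delta/2$ differ by at least $c\alpha$. So one of them has $|G_m(t)-\Psi_m(t)|\ge cm^{-\beta/2}$.

As $\Gamma_m$ is centered, (12) gives $|\mathrm EG_m^*(t)-G_m(t)|\le CS$. Under every construction, therefore,
$$\mathrm E\|R_m\|\ge|\mathrm EG_m^*(t)-\Psi_m(t)|\ge cm^{-\beta/2}-CS.$$
Combining this with $\mathrm E\|R_m\|\ge cS$ proves (b). ∎

The Gaussian term determines how many Edgeworth terms the bootstrap reproduces, and how far into the tails it is accurate. Put
$$\varepsilon=m^{1/4}(\sigma n)^{-1/2}.$$
Part (a) of the next theorem is a uniform, in-mean version of the weak convergence results cited in the introduction. It is needed in Section 3.

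**Theorem 2:** *Let $\beta>1/2$, $F\in\mathcal F$, $m\le n$ and $m\to\infty$.*

*(a) On the space of Theorem 1(a) there are two-sided Brownian motions $W=W_{m,n}$ such that, uniformly over $\mathcal F$,*
$$\mathrm E\sup_t\big|\varepsilon^{-1}\{G_m^*(t)-G_m(t)\}-\phi(z)W(z)\big|\to0.$$

*(b) Let $1\le j\le k$, and let $\Psi_{m,j}$ be $\Psi_m$ truncated after the term of order $m^{-j/2}$. Then $\|G_m^*-\Psi_{m,j}\|=o_p(m^{-j/2})$ if and only if $m=o(n^{2/(2j+1)})$.*

*(c) Let $t\to\infty$ with $t=o(\sqrt m)$. Then*
$$\frac1{\varepsilon z^{3/2}}\log\frac{1-G_m^*(t)}{1-G_m(t)}\Rightarrow N(0,1).$$
*Moreover, $(1-G_m^*)/(1-G_m)\to1$ in probability, uniformly on $[0,t]$, if and only if $t=o(n^{1/3}m^{-1/6})$.*

**Proof:** (a) Since $\gamma>1/2$, the bound in (13) is $o(\varepsilon)$. So is the contribution of $Z$ to $\Gamma_m$, which is $O_q(m^{(1-\gamma)/2}n^{-1/2})$. Put
$$W(y)=\Big(\frac{\sqrt m}\sigma\Big)^{1/2}W_0\Big(\frac{\sigma y}{\sqrt m}\Big),\qquad\phi_m(y)=\frac\sigma{\sqrt m}\,b_m\Big(\frac{\sigma y}{\sqrt m}\Big),\qquad y_t=\frac{\sqrt m\,H(x)}\sigma.$$
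The rest of $\Gamma_m(t)$ is $\varepsilon\phi_m(y_t)W(y_t)1(|x|\le\delta)$. For bounded $t$ we have $y_t-z\to0$ and, by (1), $\phi_m(y_t)-\phi(z)\to0$, uniformly in $t$ and $F$. Continuity of $W$ handles this range. By (2), both $|\phi_m(y_t)W(y_t)|1(|x|\le\delta)$ and $\phi(z)|W(z)|$ are at most $Ce^{-ct^2}\sup_y|W(y)|/(1+|y|)$. This handles large $t$ and provides an integrable bound.

(b) Lemma 1 gives $\|G_m-\Psi_{m,j}\|=o(m^{-j/2})$. By (a), $\varepsilon^{-1}\|G_m^*-G_m\|$ converges in law to a strictly positive variable. The stated property is thus equivalent to $\varepsilon=o(m^{-j/2})$, that is, to $m=o(n^{2/(2j+1)})$.

(c) The density $b_m$ is log-concave, so its hazard rate $\lambda_m=b_m/(1-B_m)$ is nondecreasing. If $v\to0$ and $\sqrt m\,v\to\infty$, then $(\log b_m)'(v)\sim-mv/\sigma^2$ by (1). In
$$\frac1{\lambda_m(v)}=\int_0^{\bar p-v}\frac{b_m(v+s)}{b_m(v)}\,ds$$
substitute $s=\sigma^2w/(mv)$. The ratio tends to $e^{-w}$, and by log-concavity it is eventually at most $e^{-w/2}$. Hence $\lambda_m(v)\sim mv/\sigma^2$ along every such sequence.

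Take $v=H(x)\sim\sigma z/\sqrt m$. As $\gamma>1/2$, we have $x^\gamma=o(\sqrt v)$ and $\rho_n=o(n^{-3/4})=o(\sqrt{v/n})$. Lemma 2 and (10) give
$$\frac{\Delta(x)}{\sqrt{v/n}}\Rightarrow N(0,1),\qquad\sup_{0\le y\le x}|\Delta(y)|=O_p(\sqrt{v/n})=o_p(v).$$
Therefore
$$\log\frac{1-G_m^*(t)}{1-G_m(t)}=-\int_v^{v+\Delta(x)}\lambda_m=-\{1+o_p(1)\}\frac{mv}{\sigma^2}\Delta(x).$$
Since $m\sigma^{-2}v^{3/2}n^{-1/2}\sim\varepsilon z^{3/2}$, the normal limit follows. With probability tending to one, the absolute log ratio is bounded throughout $[0,t]$ by $\lambda_m(2v)\sup_{[0,x]}|\Delta|=O_p(\varepsilon z^{3/2})$. Uniform convergence is thus equivalent to $\varepsilon z^{3/2}\to0$, which is the stated condition. ∎

**Comments:**

1. For the median with $\beta=2$ and $m$ odd, (5) becomes
$$G_m^*(t)=\Phi(2tf(\theta))+\frac{t^2f'(\theta)}{\sqrt m}\phi(2tf(\theta))+\Gamma_m(t)+O_p\Big(\frac1m+\frac{\sqrt m\log n}n\Big).$$
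Here $\|\Gamma_m\|=O_p(m^{1/4}n^{-1/2})$, so the expansion of Sakov and Bickel follows, uniformly in $t$. The process $\Gamma_m$ is not observable: it describes the error of the bootstrap and cannot be subtracted from it.

2. Dividing by a scale estimate computed from the original sample does not remove the Gaussian term. Let $\beta\ge1$, $m\sim n^{3/4}$ and $\hat s\to\sigma/f(\theta)$ in probability. Lemma 1 gives $G_m(t)+G_m(-t)-1=O(m^{-1/2})=o(\varepsilon)$, uniformly in $t$. By Theorem 2(a), for fixed $y>0$,
$$\varepsilon^{-1}\{G_m^*(\hat sy)+G_m^*(-\hat sy)-1\}\Rightarrow\phi(y)\{W(y)+W(-y)\}.$$
So the remainder $O_p(m^{-1}+m^{-1/4}n^{-1/2})$ printed in Theorem 2 of the arXiv version of Banerjee & Chakrabarty (2025) cannot hold at this $m$. The exponent $-1/4$ is presumably meant to be $+1/4$.

## 3 Efficiency of the m-bootstrap

The m-bootstrap is an estimator of $G_m$. We compare its maximal risk with the minimax risk,
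$$\mathcal R^*_{m,n}=\sup_{F\in\mathcal F}\mathrm E\|G_m^*-G_m\|,\qquad\mathcal R_{m,n}=\inf_{\tilde G}\sup_{F\in\mathcal F}\mathrm E\|\tilde G-G_m\|,$$
where $\tilde G$ ranges over all estimators based on $X_1,\dots,X_n$. For a two-sided Brownian motion $W$, let $K=\mathrm E\sup_z\phi(z)|W(z)|$.

**Theorem 3:** *Let $\mathcal F$ be nondegenerate.*

*(a) For large $n$, uniformly in $1\le m\le n$,*
$$\mathcal R_{m,n}\asymp\begin{cases}m^{(1-\beta)/2}n^{-1/2},&\beta\le1/2,\\ \min\{m^{1/4}n^{-1/2},\ n^{-\beta/(2\beta+1)}\},&\beta>1/2.\end{cases}$$
*If $\beta\le1/2$, then $\mathcal R^*_{m,n}$ has the same order.*

*(b) Let $\beta>1/2$, $m\le n$ and $m\to\infty$. Then $\mathcal R^*_{m,n}\sim K\varepsilon$, and*
$$\mathcal R^*_{m,n}/\mathcal R_{m,n}\to1\quad\text{if and only if}\quad m=o(n^{2/(2\beta+1)}).$$

**Proof:** *Upper bounds in (a).* By (11) and (13), $\mathcal R^*_{m,n}\le Cr$. This suffices unless $\beta>1/2$ and $m\ge n^{2/(2\beta+1)}$.

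For later use, assume only that $\beta>1/2$ and $m\ge c_1n^{2/(2\beta+1)}$ for some $c_1>0$, on which constants may now depend. Let $h=n^{-1/(2\beta+1)}$, and define $\hat f_0,\dots,\hat f_k$ by
$$\sum_{j=0}^k\hat f_j\frac{(ih)^{j+1}}{(j+1)!}=\hat H(ih),\qquad i=1,\dots,k+1.$$
Lemma 2 and (10) give $\mathrm E|\Delta(ih)|\le C\sqrt{h/n}=Ch^{\beta+1}$. The Taylor remainder of $H(ih)$ has the same bound. Inverting a fixed Vandermonde matrix, we get
$$\mathrm E|\hat f_j-f^{(j)}(\theta)|\le Ch^{\beta-j}.$$

Truncate $\hat f_0$ to $[a,L]$ and the other $\hat f_j$ to $[-L,L]$, and substitute them into $\Psi_m$ to obtain $\hat\Psi_m$. On this box the derivatives of $\Psi_m(t)$ and $\Psi_m'(t)$ with respect to $f^{(j)}(\theta)$ are bounded by $Cm^{-j/2}\le Ch^j$. With Lemma 1 this yields
$$\mathrm E\|\hat\Psi_m-G_m\|+\mathrm E\|\hat\Psi_m'-G_m'\|\le Cn^{-\beta/(2\beta+1)}\le C'\varepsilon.\tag{15}$$

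*Lower bounds in (a).* We use Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2). If two members of $\mathcal F$ have $\chi^2$ divergence at most $C/n$, then $\mathcal R_{m,n}$ is at least a constant times the distance between their functions $G_m$. Fix an admissible $\psi$ supported in $[-\delta,\delta]$ with $\psi=1$ on $[0,\delta/4]$.

For $\beta\ge1/2$, use (14) with $h=\max\{m^{-1/2},n^{-1/(2\beta+1)}\}$ and $\alpha=\kappa(nh)^{-1/2}\le\kappa h^\beta$. The divergence from $f_0$ is at most $C\alpha^2h\le C/n$. At $t=\delta/4$ the values of $H(x)$ differ by $\alpha x$, so by (3) those of $G_m(t)$ differ by at least $c\alpha$. This is the required order.

For $\beta<1/2$ we move the quantile instead. Let $h=m^{-1/2}$, $\alpha=\kappa h^\beta$, $x=\delta h$ and $d=\delta/(4\sqrt n)$. The perturbation (14) changes
$$T(f)=\int_0^d\{f(x+s)-f(s)\}\,ds$$
by exactly $-\alpha d$. So either $f_0$ or its perturbation has $|T|\ge\alpha d/2$. Call that density $f_1$, and its centered distribution function $H_1$.

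Let $\chi$ be smooth and supported in $\{3\delta/2\le|y|\le2\delta\}$, with integral $-1$ on the left part and $1$ on the right. For large $n$, the density $f_2=f_1+H_1(d)\chi$ belongs to $\mathcal F$ and has $p$-quantile $d$. Its divergence from $f_1$ is at most $C/n$, and
$$H_2(x)-H_1(x)=H_1(d+x)-H_1(d)-H_1(x)=T(f_1).$$
By (3) the two values of $G_m(\delta)$ differ by at least $c\sqrt m\,\alpha d\ge c'm^{(1-\beta)/2}n^{-1/2}$. This proves (a).

*Sufficiency in (b).* Theorem 2(a) gives $\mathcal R^*_{m,n}\sim K\varepsilon$. Suppose that $m=o(n^{2/(2\beta+1)})$, which means $\varepsilon=o(m^{-\beta/2})$.

Admissible functions form a dense subspace of $L^2(\mathbb R)$, because the two integrals can be corrected by long flat bumps of arbitrarily small $L^2$ norm. Choose an orthonormal basis $\psi_1,\psi_2,\dots$ of admissible functions. For $u\in\mathbb R^J$ let
$$f_u=f_0+\varepsilon f_0(0)\sum_{j=1}^Ju_j\psi_j(\cdot/h),\qquad h=\frac{\sigma}{f_0(0)\sqrt m}.$$
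For fixed $u$ this is eventually of the form (14).

The function $g_u=f_u/f_0-1$, taken as zero outside the support of the perturbation, is linear in $u$ and has mean zero under $f_0$. It satisfies $\|g_u\|\to0$ and $n\int g_u^2f_0\to|u|^2$. Expanding the logarithm and applying Lindeberg's theorem shows that the log likelihood ratio is $u^\top S_n-|u|^2/2+o_p(1)$, with $S_n\Rightarrow N(0,I_J)$. By (1), for fixed $t$,
$$\frac{G_m(t;f_u)-G_m(t;f_0)}{\varepsilon}\to\phi(z)\sum_{j=1}^Ju_j\int_0^z\psi_j.$$

We apply the Hájek–Le Cam minimax theorem (van der Vaart & Wellner 1996, Theorem 3.11.5). Under such a likelihood expansion, if the normalized increments of a vector parameter converge to a linear map of $u$, the normalized minimax risk in any norm is asymptotically at least the expected norm of that map at a standard normal vector. For a finite set $\mathcal Z$ of values of $z$, and iid standard normal $N_j$, this gives
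$$\liminf\frac{\mathcal R_{m,n}}\varepsilon\ge\mathrm E\max_{z\in\mathcal Z}\phi(z)\Big|\sum_{j=1}^JN_j\int_0^z\psi_j\Big|.$$
As $J\to\infty$ the sums converge in $L^2$, and by Parseval's identity the limit has the covariance of $W$. Letting $\mathcal Z$ increase to the rationals gives $\liminf\mathcal R_{m,n}/\varepsilon\ge K$.

*Necessity in (b).* Pass to a subsequence with $m\ge c_1n^{2/(2\beta+1)}$. We improve on the bootstrap by using the fact that a grid misses the peaks of Brownian motion. Asmussen, Glynn & Pitman (1995) analyze this effect precisely, but a crude bound is enough: for small $s>0$,
$$K(s):=\mathrm E\max_{z\in s\mathbb Z}\phi(z)|W(z)|\le K-cs^{3/4}.\tag{16}$$

To prove (16), let $z_*$ be the maximizing grid point. Almost surely $\phi W$ is continuous, not identically zero, and vanishes at infinity, while $W$ is locally Hölder of order $1/3$. So there is a constant $T_0$ such that, for all small $s$, the event
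$$|z_*|\le T_0,\qquad|W(z_*)|\le T_0,\qquad|W(z_*+s)-W(z_*)|\le s^{1/4}$$
has probability at least $1/2$. This event depends only on the grid values. Given those values, $W$ is a Brownian bridge on $[z_*,z_*+s]$. By the reflection principle, on this event $|W|$ reaches $|W(z_*)|+s^{3/4}$ in that interval with conditional probability at least
$$\exp\{-2s^{3/4}(s^{3/4}+s^{1/4})/s\}\ge e^{-4}.$$
Since $|\phi'|\le1$, the supremum over the line then exceeds the grid maximum by at least $\phi(T_0)s^{3/4}-(T_0+1)s$. This proves (16).

Let $\Lambda_s$ denote linear interpolation on the grid $t\in s\mathbb Z$, and set $\tilde G=\hat\Psi_m+\Lambda_s(G_m^*-\hat\Psi_m)$. Then
$$\tilde G-G_m=\Lambda_s(G_m^*-G_m)+(\mathrm{Id}-\Lambda_s)(\hat\Psi_m-G_m),$$
and so
$$\|\tilde G-G_m\|\le\sup_{t\in s\mathbb Z}|G_m^*(t)-G_m(t)|+s\|\hat\Psi_m'-G_m'\|.$$
In the variable $z$ the mesh lies between $sa/\sigma$ and $sL/\sigma$. Theorem 2(a), (15) and (16) give
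$$\limsup\mathcal R_{m,n}/\varepsilon\le K-cs^{3/4}+Cs$$
along the subsequence. The right side is less than $K$ for small $s$. ∎

**Comments:**

1. Under the assumptions of Sakov and Bickel, that is for $\beta=2$, the threshold is $m=o(n^{2/5})$. For $m\to\infty$ in that range, no smoothing or other modification lowers even the leading constant of the maximal risk for $G_m$.

2. Their proposal to extrapolate in $m$ (see also Bickel & Yahav 1988, Bickel & Sakov 2002) extends to every $\beta>1/2$. For the median, take $m_i=(2i+1)m_0$ for $0\le i\le k$, with $m_0$ odd and of order $n^{2/(2\beta+1)}$. Choose weights with $\sum_iw_i=1$ and $\sum_iw_i(2i+1)^{-j/2}=0$ for $1\le j\le k$. Each $m_i$ has $\omega=1/2$, so the polynomial terms in (5) cancel. Lemma 1 gives $\sup_t|G_n(t)-\Phi(z)|\le Cn^{-\gamma/2}$, and therefore
$$\sup_{F\in\mathcal F}\mathrm E\Big\|\sum_iw_iG^*_{m_i}-G_n\Big\|\le Cn^{-\beta/(2\beta+1)}.$$
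This is the classical rate for estimating a density at a point, and Theorem 3(a) with $m=n$ shows that it is optimal here.

## 4 Summary

For a bounded density that is positive and $\beta$-Hölder near the quantile, the m-bootstrap distribution can be coupled with its Edgeworth expansion plus a Gaussian process, up to an error of order $m^{-\beta/2}+\sqrt m\,(\log n)/n$. For $\beta\ge1$ this order is sharp over nondegenerate classes.

For $\beta>1/2$ and $m\to\infty$, the Gaussian term has size $m^{1/4}n^{-1/2}$, so the $j$-th Edgeworth term ($1\le j<\beta$) is reproduced exactly when $m=o(n^{2/(2j+1)})$. The same condition with $\beta$ in place of $j$ is necessary and sufficient for the m-bootstrap to be asymptotically minimax for $G_m$ over such classes.
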